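# A Direct Proof of the Vectorial Ekeland-Type Variational Principle under Local Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the vectorial Ekeland-type variational principle of Eshghinezhad and Fakhar. The principle concerns a vector-valued bifunction on a locally closed subset of a Hausdorff locally convex space. The bifunction vanishes on the diagonal, satisfies the triangle inequality, and is bounded from below and locally lower semicontinuous in its second variable. One of two associated sets is assumed to be locally complete. Our proof needs no drop theorem, scalarization, auxiliary complete metric space or ordering principle. It also gives the version in which the perturbation is the Minkowski functional of a bounded, locally closed convex set containing the origin.

## 1. Introduction and Preliminaries

Ekeland's variational principle [1] (in short, EVP) says that a lower semicontinuous function which is bounded below on a complete metric space acquires a strict minimum after a small Lipschitz perturbation. It has been extended to bifunctions [2], to locally convex spaces [3–5], to vector-valued and set-valued mappings [6–8], and to vector-valued bifunctions [9–11]. Eshghinezhad and Fakhar [12, Theorem 2.1] proved an EVP for vector-valued bifunctions on locally convex spaces in which only one set has to be locally complete. They derived it from Qiu's drop theorem [13] with the help of the Gerstewitz function.

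Our aim is to prove their theorem, with its hypotheses and conclusions unchanged, directly from the definitions. The main observation is that a descent step which leaves a given multiple of a fixed bounded set costs a fixed positive vector, whichever seminorm detects the step. So such steps cannot go on forever. This one fact provides both a locally Cauchy sequence and the minimality of its limit.

The ideas we use have clear precedents. The descent relation is that of Bishop, Phelps and Brøndsted [14], in the form written in [12, (4.15)]. Finding a minimal point through nested sections that become small is the method of Dancs, Hegedüs and Medvegyev [15] and of Granas and Horvath [16]; see also [17]. These are the closest earlier arguments. Our passage to the limit is the one used for lower monotone mappings in [7, Theorem 4.1] and [8, Corollary 3.5]. Our contribution is to carry out this method with just one bounded set and the vector order. Section 3 lists what this saves.

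We now fix the terminology. Let $E$ be a real Hausdorff locally convex space. A *disc* is a bounded absolutely convex set $D\subset E$, and $E_D$ denotes its linear span, normed by the Minkowski functional of $D$. A sequence is *locally Cauchy* (respectively, *locally convergent* to $x$) if it is Cauchy (respectively, convergent to $x$) in some $E_D$. A set is *locally closed* if it contains the local limits of its sequences. It is *locally complete* if each of its locally Cauchy sequences converges locally to one of its points.

Since discs are bounded, local convergence implies convergence in $E$. If $D$ is a disc and $a\in E$, then $D+[-1,1]a$ is a disc containing $D$ and $a$. Hence translates of locally complete sets are locally complete, and any sequence with $x_m-x_n\in n^{-1}D$ for $m\ge n\ge1$ is locally Cauchy.

Let $Y$ be a Hausdorff locally convex space, let $C\neq Y$ be a closed convex cone in $Y$, and let $e\in\operatorname{int}C$. We write $a\le_C b$ for $b-a\in C$. Note that
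$$-e\notin C, \tag{1.1}$$
for otherwise $0\in\operatorname{int}C$ and so $C=Y$.

**Definition 1.1.** Let $X\subset E$. A function $\phi:X\to Y$ is

1. *$(e,C)$-locally lower semicontinuous* if $\{x\in X:\phi(x)\le_C re\}$ is locally closed in $X$ for each $r\in\mathbb R$;
2. *$C$-bounded from below* if some $b\in Y$ satisfies $b\le_C\phi(x)$ for all $x\in X$.

## 2. Vectorial Ekeland-Type Variational Principle

We keep $E$, $Y$, $C$ and $e$ as above. Let $X\subset E$ be locally closed and let $x_0\in X$. Let $\{p_\lambda\}_{\lambda\in\Lambda}$ be a nonempty family of seminorms defining the topology of $E$, and let $\alpha_\lambda>0$ for $\lambda\in\Lambda$. The set
$$B=\{v\in E:\alpha_\lambda p_\lambda(v)\le1\ \text{ for all }\lambda\in\Lambda\}$$
is a disc, because every $p_\lambda$ is bounded on it. For $f:X\times X\to Y$, the assumptions of [12] are the following.

- **(A1)** $f(x,x)=0$ for $x\in X$.
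- **(A2)** $f(x,w)\le_C f(x,y)+f(y,w)$ for $x,y,w\in X$.
- **(A3)** Each $f(x,\cdot)$ is $C$-bounded from below.
- **(A4)** Each $f(x,\cdot)$ is $(e,C)$-locally lower semicontinuous.
- **(A5)** $\{x\in X:f(x_0,x)\le_C0\}$ is locally complete.
- **(A6)** $B$ is locally complete.

Under (A6) the point $x_0$ is arbitrary.

**Theorem 2.1** ([12, Theorem 2.1]). *Assume (A1)–(A4) and at least one of (A5) and (A6). Then for every $\varepsilon>0$ there is $z\in X$ such that*

(i) *$f(x_0,z)+\varepsilon\alpha_\lambda p_\lambda(z-x_0)e\le_C0$ for all $\lambda\in\Lambda$;*

(ii) *for each $x\in X\setminus\{z\}$ there is $\mu\in\Lambda$ with $f(z,x)+\varepsilon\alpha_\mu p_\mu(x-z)e\not\le_C0$.*

*Proof.* For $x\in X$ put
$$T(x)=\{y\in X: f(x,y)\le_C-\varepsilon\alpha_\lambda p_\lambda(y-x)e\ \text{ for all }\lambda\in\Lambda\}.$$
We must find $z\in T(x_0)$ with $T(z)\subset\{z\}$. By (A1), (A2) and the triangle inequality for $p_\lambda$,
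$$x\in T(x),\qquad y\in T(x)\ \Longrightarrow\ T(y)\subset T(x)\ \text{ and }\ f(x,y)\le_C0. \tag{2.1}$$

*Step 1. For each $x\in X$ and $\delta>0$ there is $u\in T(x)$ with $T(u)\subset u+\delta B$.*

Otherwise, by (2.1), we can successively choose $u_0=x,u_1,u_2,\dots$ in $T(x)$ with $u_{k+1}\in T(u_k)$ and $u_{k+1}-u_k\notin\delta B$. For each $k$, some $\lambda$ satisfies $\alpha_\lambda p_\lambda(u_{k+1}-u_k)>\delta$, so $f(u_k,u_{k+1})\le_C-\varepsilon\delta e$. By (A3) and (A2) there is $b\in Y$ such that
$$b\le_C f(x,u_k)\le_C-k\varepsilon\delta e\qquad(k\ge1). \tag{2.2}$$
Dividing by $k\varepsilon\delta$ and letting $k\to\infty$, we get $-e\in C$, since $C$ is closed. This contradicts (1.1).

*Step 2. Construction of $z$.*

Starting from $x_0$, use Step 1 to choose
$$x_n\in T(x_{n-1})\quad\text{with}\quad T(x_n)\subset x_n+n^{-1}B\qquad(n\ge1). \tag{2.3}$$
By (2.1), $x_m\in T(x_n)$ for $m\ge n\ge0$. Thus $\{x_n\}_{n\ge1}$ is locally Cauchy, and it lies in both $\{x\in X:f(x_0,x)\le_C0\}$ and $x_1+B$. One of these two sets is locally complete, so the sequence has a local limit $z$. Since $X$ is locally closed, $z\in X$.

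*Step 3. Properties of $z$.*

We have $f(x_m,x_k)\le_C0$ for $k\ge m$, so (A4) gives $f(x_m,z)\le_C0$. Hence, for $m\ge n\ge0$ and $\lambda\in\Lambda$,
$$f(x_n,z)\le_C f(x_n,x_m)+f(x_m,z)\le_C-\varepsilon\alpha_\lambda p_\lambda(x_m-x_n)e. \tag{2.4}$$
As $p_\lambda$ is continuous and $C$ is closed, letting $m\to\infty$ gives $z\in T(x_n)$ for every $n\ge0$. In particular, $z\in T(x_0)$.

If $y\in T(z)$, then $y\in T(x_n)\subset x_n+n^{-1}B$ for all $n\ge1$. So $x_n\to y$, and $y=z$ because $E$ is Hausdorff. $\square$

**Remark 2.2.** (a) The proof uses (A4) only for $r=0$.

(b) The proof also works for any $e\in C$, even if $\operatorname{int}C$ is empty, provided (A3) is replaced by the following condition: there is $r>0$ such that $f(x_0,x)\not\le_C-re$ for all $x\in X$. Indeed, (A3) and (1.1) occur only in Step 1, which is applied only to points $x\in T(x_0)$. For such $x$,
$$f(x_0,u_k)\le_C f(x_0,x)+f(x,u_k)\le_C-k\varepsilon\delta e,$$
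and this is a contradiction once $k\varepsilon\delta\ge r$.

Hypotheses of both kinds are known in metric spaces; see [8, Corollary 3.6].

For functions of one variable we obtain the following statement.

**Corollary 2.3.** *Let $\phi:X\to Y$ be $C$-bounded from below, and let $L(x)=\{y\in X:\phi(y)\le_C\phi(x)\}$ be locally closed for each $x\in X$. Suppose that $L(x_0)$ or $B$ is locally complete. Then for every $\varepsilon>0$ there is $z\in X$ such that*

(i) *$\phi(z)+\varepsilon\alpha_\lambda p_\lambda(z-x_0)e\le_C\phi(x_0)$ for all $\lambda\in\Lambda$;*

(ii) *for each $x\in X\setminus\{z\}$ there is $\mu\in\Lambda$ with $\phi(x)+\varepsilon\alpha_\mu p_\mu(x-z)e\not\le_C\phi(z)$.*

*Proof.* The bifunction $f(x,y)=\phi(y)-\phi(x)$ satisfies (A1)–(A3), the case $r=0$ of (A4), and one of (A5) and (A6). Apply Remark 2.2(a). $\square$

The same three steps prove the second form of the principle given in [12]. For a convex set $S\subset E$ containing $0$, let
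$$p_S(v)=\inf\{t>0:v\in tS\}\in[0,+\infty].$$
As in [12], an inequality $a+(+\infty)e\le_C0$ is regarded as false.

**Theorem 2.4** ([12, Theorem 2.5]). *Assume (A1)–(A4). Let $S\subset E$ be bounded, convex and locally closed, with $0\in S$. Suppose that (A5) holds or that $S$ is locally complete. Then for all $\alpha,\varepsilon>0$ there is $z\in X$ such that*

(i) *$f(x_0,z)+\varepsilon\alpha p_S(z-x_0)e\le_C0$;*

(ii) *$f(z,x)+\varepsilon\alpha p_S(x-z)e\not\le_C0$ for all $x\in X\setminus\{z\}$.*

*Proof.* Absorbing $\alpha$ into $\varepsilon$, we may take $\alpha=1$. Put
$$T(x)=\{y\in X:f(x,y)+\varepsilon p_S(y-x)e\le_C0\}.$$
Since $p_S$ is subadditive and $p_S(0)=0$, (2.1) holds. Steps 1 and 2 apply with $S$ in place of $B$, because $v\notin\delta S$ implies $p_S(v)\ge\delta$ and because $S$ is contained in a disc. As in (2.4), we get
$$f(x_n,z)\le_C-\varepsilon p_S(x_m-x_n)e\qquad(m>n\ge0),$$
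where $p_S(x_m-x_n)$ is finite.

For $k\ge m\ge1$ we have $m(x_k-x_m)\in S$. Since $S$ is locally closed, $m(z-x_m)\in S$. Hence $p_S(z-x_n)\le p_S(x_m-x_n)+1/m$, and therefore
$$f(x_n,z)+\varepsilon p_S(z-x_n)e\le_C\frac{\varepsilon}{m}\,e\qquad(m>n\ge0).$$
Letting $m\to\infty$ gives $z\in T(x_n)$ for all $n\ge0$, and in particular (i). Every $y\in T(z)$ then lies in $x_n+n^{-1}S$ for all $n\ge1$. As $S$ is bounded, $y=\lim x_n=z$, which is (ii). $\square$

In [12, Corollary 2.3], the conclusion of our Corollary 2.3 is stated with $(e,C)$-local lower semicontinuity of $\phi$ in place of the closedness of the sets $L(x)$. The next example shows that this hypothesis is not sufficient. The reason is that it need not pass from $\phi$ to $\phi(\cdot)-\phi(x)$. Theorem 2.1 is not affected.

**Example 2.5.** Let $E=\mathbb R$ with the single seminorm $|\cdot|$ and weight $1$. Let $X=[0,1]$, $x_0=1$, $\varepsilon=1$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. Define
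$$\phi(0)=(2,2),\qquad \phi(x)=(2x+2,\,2x)\quad(0<x\le1).$$
Then $0\le_C\phi(x)$ on $X$, and $\{x\in X:\phi(x)\le_C re\}=\{x\in X:2x+2\le r\}$ is closed for each $r$. Both $B=[-1,1]$ and $L(x_0)=[0,1]$ are locally complete.

The point $z=0$ violates (i) of Corollary 2.3, since $\phi(0)+e=(3,3)\not\le_C(4,2)=\phi(1)$. Every $z>0$ violates (ii), since
$$\phi(z/2)+(z/2)e=\phi(z)-(z/2)e\le_C\phi(z).$$

## 3. Comparison with Earlier Proofs

The only earlier proof of Theorem 2.1 in this exact form that we know is the one in [12]. Arguments written for metric spaces can be adapted to it, so we compare with those as well.

*The drop theorem.* The proof in [12] passes to $E\times\mathbb R$, builds a truncated epigraph and a cone, and applies the drop theorem of [13]. It then recovers (ii) through the Gerstewitz function and a two-case analysis. The existence of $z$ is supplied by the drop theorem, which is itself an equivalent of EVP. None of these ingredients appears above.

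*Scalarization.* The proofs in [7, 8, 10, 11] pass from $Y$ to the real line by a linear or nonlinear scalarization. They then use a scalar EVP or an ordering principle. For example, the proof of [8, Corollary 3.5] has five parts:

1. choosing a functional by separation;
2. constructing a sequence of approximate minimizers;
3. proving that the sequence is Cauchy;
4. passing to the limit;
5. deducing minimality from strict monotonicity of the scalarized function.

We keep the fourth part, which is (2.4). The first is not needed, and Step 1 replaces the second. The third and fifth are both read off from the inclusion (2.3).

*The Dancs–Hegedüs–Medvegyev theorem.* The shortest route we can assemble from published results is to apply [15, Theorem 3.1] to the map $T$ on $T(x_0)$, with the distance $d(x,y)=\sup_\lambda\alpha_\lambda p_\lambda(x-y)$. One must check that:

1. $d$ is a finite metric on $T(x_0)$;
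2. this metric space is complete, which requires upgrading a local limit, taken in an unspecified $E_D$, to a $d$-limit;
3. the sets $T(x)$ are closed;
4. the steps of every descending sequence tend to zero.

The cited theorem then needs its own proof, which selects nearly longest steps and intersects the resulting sections; see also [17, Theorems 4.1 and 4.5].

In our proof the first check and the upgrade in the second disappear, because Step 3 needs nothing beyond the local limit that (A5) or (A6) provides. The third check shrinks to (2.4), along one sequence. The fourth check and the selection of nearly longest steps merge into Step 1, where no supremum or infimum is taken. What remains is one step for boundedness from below, one for local completeness and one for semicontinuity.
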